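# A Short Convergence Proof for the Majorizing-Functions Interior Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Pierro's majorizing-functions method extends the Expectation Maximization (EM) algorithm to regularized likelihood problems with nonnegativity constraints, in which the objective is a sum of differentiable strictly convex functions of linear forms. His convergence theorem says that the iterates, started at a positive vector, tend to the solution when it is unique. We give a short proof. It does not need vanishing steps, a count of the limit points, or connectedness of the limit set. Instead it looks at the iterations where one sum of coordinates reaches a new minimum. The same proof shows that every limit point is optimal when the solution set is only assumed nonempty and bounded.

**Keywords:** EM Algorithm, Majorizing Functions, Regularization, Nonnegativity Constraints, Global Convergence.

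## 1 Introduction

The EM algorithm [3] has been a standard tool in emission tomography since the work of Shepp and Vardi [14] and of Lange and Carson [9]. Given counts $y_i$ and a nonnegative matrix $A$ with rows $a_i$, it minimizes $\sum_i(\langle a_i,x\rangle-y_i\log\langle a_i,x\rangle)$ over images $x\ge0$ by the iteration

$$x_j^{k+1}=\frac{x_j^k}{\sum_i a_{ij}}\sum_i\frac{a_{ij}y_i}{\langle a_i,x^k\rangle}. \tag{1}$$

De Pierro [4, 5] read (1) as the minimization of a separable upper bound supplied by Jensen's inequality. In [6] he carried this construction over to the problem

$$\min_{x\ge0}\ G(x)=\sum_{i=1}^m g_i(\langle a_i,x\rangle)+\sum_{l=1}^p\hat g_l(\langle s_l,x\rangle). \tag{2}$$

Throughout, the $m\times n$ matrix $A=(a_{ij})$ is nonnegative and has no zero row or column. The vectors $s_l$ are the nonzero rows of a real $p\times n$ matrix $S=(s_{lj})$. The functions $g_i$ and $\hat g_l$ are strictly convex and continuously differentiable, on $(0,\infty)$ and on $\mathbb R$ respectively. Typical data terms, for $y_i>0$, are $t-y_i\log t$, $(t-y_i)^2$ and $(\sqrt t-\sqrt{y_i})^2$. We also assume:

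**(H)** The solution set of (2) is nonempty and bounded.

The main result of [6], Theorem 6, states that the method converges to the solution of (2) when that solution is unique. It also assumes sign and growth conditions on $g_i$ and $\hat g_l$ ([6, (23)–(25)]) and a continuity condition on the majorizing functions. Uniqueness implies (H), and we will not need the other conditions.

The difficulty lies on the boundary. As (1) shows, a fixed point with zero coordinates need not be optimal. The majorizing functions can lose their tangency there, so general theorems for continuous tangent majorants, such as [12], do not apply directly. For (1) itself there is an argument by monotonicity of a Kullback–Leibler distance [16], but it depends on the logarithm. The recent analyses [2, 11] concern other multiplicative iterations and use relative smoothness.

The proof in [6] follows the scheme of [9, 5], also found in [7], which has five stages:

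1. Limit points satisfy complementarity.
2. By strict convexity of $G$, each face of the orthant contributes at most one limit point.
3. The differences $x^{k+1}-x^k$ tend to zero.
4. By Ostrowski's theorem the limit set is connected, so it is a single point.
5. A coordinate whose partial derivative stays negative increases, so it cannot tend to zero.

The analyses of affine scaling that begin with Gonzaga and Carlos [8] (see also [15, 1]) avoid strict convexity. They attach to a limit point a face on which it is optimal, and use the constancy of the gradient on the set of minimizers, a fact due to Mangasarian [10]. They still rely on vanishing steps to confine the other limit points.

We keep stages 1 and 5, borrow this use of a face, and omit stages 2–4. Given a limit point, we add up the coordinates whose partial derivatives are negative there. If there are any, their sum is positive along the iteration and has infimum zero, so it falls to a new minimum infinitely often. Convexity shows that along a subsequence of these very iterations all its terms increase, a contradiction. We have not found this step in the literature.

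Section 2 describes the method, Section 3 contains the proof, and Section 4 comments on its scope.

## 2 The Majorizing-Functions Algorithm

We write $\mathbb R^n_+=\{x:x\ge0\}$, and $x>0$ means that all coordinates are positive. At the origin, $g_i$ and $g_i'$ are given their limiting values $g_i(0)\in(-\infty,\infty]$ and $g_i'(0)\in[-\infty,\infty)$. Each $g_i$ remains strictly convex where it is finite, and $G:\mathbb R^n_+\to(-\infty,\infty]$ is convex and continuous. The formula

$$\partial_jG(x)=\sum_{i:\,a_{ij}>0}a_{ij}\,g_i'(\langle a_i,x\rangle)+\sum_{l}s_{lj}\,\hat g_l'(\langle s_l,x\rangle) \tag{3}$$

gives the partial derivative at $x>0$, and extends it to a continuous function $\mathbb R^n_+\to[-\infty,\infty)$.

If a closed proper convex function has one nonempty bounded sublevel set, then all its sublevel sets are bounded [13, Corollary 8.7.1]. By (H), therefore, the sublevel sets of $G$ in $\mathbb R^n_+$ are compact.

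Fix weights $\lambda_j^l\ge0$ with $\sum_j\lambda_j^l=1$, such that $\lambda_j^l>0$ exactly when $s_{lj}\ne0$. For $t\ge0$ and $x\ge0$ with $x_j>0$, put

$$\Phi_j(t,x)=\sum_{i:\,a_{ij}>0}\frac{a_{ij}x_j}{\langle a_i,x\rangle}\,g_i\Big(\frac{\langle a_i,x\rangle}{x_j}\,t\Big)+\sum_{l:\,s_{lj}\ne0}\lambda_j^l\,\hat g_l\Big(\langle s_l,x\rangle+\frac{s_{lj}}{\lambda_j^l}(t-x_j)\Big). \tag{4}$$

For $x>0$ let $\Phi(v,x)=\sum_j\Phi_j(v_j,x)$. This is the majorizing function of [6, (30)–(39)], where $s_l$ in (31) is a misprint for $a_i$. For completeness we verify its properties.

**Proposition 1.**

(i) $\Phi_j$ is finite and jointly continuous on $\{(t,x):t>0,\ x\ge0,\ x_j>0\}$.

(ii) If $x\ge0$ and $x_j>0$, then $\Phi_j(\cdot,x)$ is strictly convex, and its derivative at $x_j$ is $\partial_jG(x)$.

(iii) If $x>0$ and $v\ge0$, then $G(v)\le\Phi(v,x)$, with equality for $v=x$.

**Proof.** The first sum in (4) is nonempty, and in each of its terms $\langle a_i,x\rangle\ge a_{ij}x_j>0$. This gives (i) and strict convexity. Differentiating (4) at $t=x_j$ gives (3). For (iii), apply Jensen's inequality to the convex combinations

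$$\langle a_i,v\rangle=\sum_j\frac{a_{ij}x_j}{\langle a_i,x\rangle}\cdot\frac{\langle a_i,x\rangle}{x_j}\,v_j,\qquad \langle s_l,v\rangle=\sum_{j:\,s_{lj}\ne0}\lambda_j^l\Big(\langle s_l,x\rangle+\frac{s_{lj}}{\lambda_j^l}(v_j-x_j)\Big).$$

When $v=x$, the points averaged in each combination coincide. ∎

**The Algorithm** [6]. Choose $0<\beta<1$ and $x^0>0$. For $k=0,1,\dots$, set

$$\tilde x^k=\arg\min_{v\ge0}\Phi(v,x^k),\qquad x_j^{k+1}=\begin{cases}\tilde x_j^k&\text{if }\tilde x_j^k>0,\\ \beta x_j^k&\text{if }\tilde x_j^k=0.\end{cases} \tag{5}$$

The starting point is written $x^0\ge0$ in [6], but it has to be positive, since the majorizing function divides by its coordinates. All iterates are then positive. The minimizer $\tilde x^k$ exists and is unique, because $\Phi(\cdot,x^k)$ is continuous with values in $(-\infty,\infty]$, is strictly convex, and lies above $G$.

By separability, $\tilde x_j^k$ minimizes $\Phi_j(\cdot,x^k)$. This convex function has slope $\partial_jG(x^k)$ at $x_j^k$, so

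$$\partial_jG(x^k)<0\quad\Longrightarrow\quad x_j^{k+1}>x_j^k. \tag{6}$$

## 3 Convergence Results

We begin with the usual descent property. Let

$$\delta_j^k=\Phi_j(x_j^k,x^k)-\Phi_j(\tilde x_j^k,x^k)\ge0.$$

**Lemma 2.** The sequence $\{x^k\}$ is bounded, $G(x^k)$ decreases to a finite limit $G^*$, and $\delta_j^k\to0$ for every $j$. In particular, $G=G^*$ at every limit point.

**Proof.** In (5), $x_j^{k+1}$ is either $\tilde x_j^k$ or $\beta x_j^k+(1-\beta)\tilde x_j^k$. In both cases convexity gives $\Phi_j(x_j^{k+1},x^k)\le\Phi_j(x_j^k,x^k)-(1-\beta)\delta_j^k$. Summing over $j$ and using Proposition 1(iii), we get

$$G(x^{k+1})\le G(x^k)-(1-\beta)\sum_j\delta_j^k. \tag{7}$$

The claims follow, since $G$ is continuous and bounded below and has compact sublevel sets. ∎

We only need to pass to the limit in $\Phi_j$ when the $j$-th coordinate stays away from zero.

**Proposition 3.** Suppose that $x^k\to z$ along an infinite set $K$ of indices, and that $z_j>0$. Then $\partial_jG(z)=0$, and $x_j^{k+1}>z_j/2$ for all large $k\in K$.

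**Proof.** For each $t>0$ we have $\Phi_j(x_j^k,x^k)\le\Phi_j(t,x^k)+\delta_j^k$. Letting $k\to\infty$ in $K$ gives $\Phi_j(z_j,z)\le\Phi_j(t,z)$. Thus $z_j$ minimizes $\Phi_j(\cdot,z)$ on $(0,\infty)$, and $\partial_jG(z)=0$ by Proposition 1(ii).

By strict convexity, $\Phi_j(z_j/2,z)>\Phi_j(z_j,z)$. So for large $k\in K$ we have $z_j/2<x_j^k$ and $\Phi_j(z_j/2,x^k)>\Phi_j(x_j^k,x^k)$. The minimizer $\tilde x_j^k$ of the convex function $\Phi_j(\cdot,x^k)$ then exceeds $z_j/2$, and $x_j^{k+1}=\tilde x_j^k$. ∎

**Theorem 4.** Under the assumptions of Section 1, including (H), every limit point of the sequence (5), started at $x^0>0$, solves (2). If (2) has a unique solution, the sequence converges to it.

**Proof.** Let $z$ be a limit point, and put

$$N=\{j:\partial_jG(z)<0\},\qquad F=\{x\ge0:\ x_j=0\text{ for all }j\in N\}.$$

By Proposition 3, $z_j=0$ whenever $\partial_jG(z)\ne0$. In particular $z\in F$.

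*Step 1: $z$ minimizes $G$ on $F$.* For $v\in F$, convexity gives

$$G(v)\ge G(x^k)+\sum_j\partial_jG(x^k)\,(v_j-x_j^k). \tag{8}$$

Let $x^k\to z$ along a subsequence. For $j\in N$, the $j$-th term equals $-\partial_jG(x^k)\,x_j^k$, which is eventually positive. For $j\notin N$, it tends to $\partial_jG(z)(v_j-z_j)=\partial_jG(z)\,v_j\ge0$. Hence $G(v)\ge G^*=G(z)$.

*Step 2: $N$ is empty.* Suppose not, and let

$$\sigma_k=\sum_{j\in N}x_j^k .$$

These numbers are positive, and their infimum is zero because $z\in F$. Hence the set

$$K=\{k:\ \sigma_{k+1}<\min(\sigma_0,\dots,\sigma_k)\} \tag{9}$$

is infinite, and $\sigma_{k+1}\to0$ along $K$. Passing to an infinite subset of $K$, we may assume that $x^k\to w$ along $K$.

For $j\in N$ we have $x_j^{k+1}\le\sigma_{k+1}\to0$ along $K$, so $w_j=0$ by Proposition 3. Thus $w\in F$, and $G(w)=G(z)$ by Lemma 2. It follows that $Aw=Az$ and $Sw=Sz$. Otherwise the strict convexity of the $g_i$ and $\hat g_l$ would give $G(\frac{w+z}{2})<G(z)$, contrary to Step 1.

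By (3), then, $\partial_jG(w)=\partial_jG(z)<0$ for all $j\in N$. By continuity, $\partial_jG(x^k)<0$ for all $j\in N$ and all large $k\in K$. For such $k$, (6) gives $\sigma_{k+1}>\sigma_k$, which contradicts (9).

So $N=\emptyset$ and $F=\mathbb R^n_+$, and Step 1 says that $z$ solves (2). If the solution is unique, the bounded sequence $\{x^k\}$ has only one limit point, and therefore converges to it. ∎

## 4 Concluding Remarks

Theorem 4 contains Theorem 6 of [6]. Its proof uses the iteration only through positivity, the sign rule (6), Lemma 2 and Proposition 3. The behavior of $\Phi_j(t,x)$ as $x_j\to0$ plays no part, which is why no boundary condition on the majorizing functions is required. Infinite values and slopes of $g_i$ at the origin need no separate case.

The argument in [6] uses strict convexity of $G$ itself, which does not follow from the hypotheses stated there. For example,

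$$G(x)=(x_1+x_2+x_3-1)^2+(x_2+x_3)^2$$

satisfies those hypotheses, with unique solution $(1,0,0)$, but is constant in the direction $(0,1,-1)$. The proof above covers such problems, since it uses only strict convexity of the scalar functions.

When (H) holds and there are several solutions, Theorem 4 shows that $G(x^k)$ tends to the optimal value and that the distance from $x^k$ to the solution set tends to zero. We do not claim that $\{x^k\}$ converges in that case, and the argument gives no rate of convergence.
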